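# Global Matrix-Vector Complexity of Linear Classification from the Spectrum at the Solution

Claude

*Autonomous unpublished manuscript*

***Abstract*—The work of a truncated Newton method for linear classification is measured by its products with the data matrix. For l2-loss SVM, the Newton equation at the solution involves only the support vectors, whereas the usual global complexity bounds involve all instances. We bound the whole training cost through the matrix at the solution. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the Gram matrix of the support vectors, multiplied by the regularization parameter, and let $N_*$ be the least positive integer $N$ with $\lambda_1+\cdots+\lambda_N\le N^3$. We give a randomized method that, from any starting point and without knowing the support vectors, needs $N_*$ products in expectation, up to polylogarithmic factors. The same holds for logistic regression when each instance is weighted by the probability of its wrong label at the solution. For the l2 loss, the dependence on $N_*$ is optimal in the worst case up to those factors, and no truncation rule or diagonal preconditioner lets truncated Newton attain it. Only products are counted: the method also stores directions and solves convex subproblems on their span.**

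***Index Terms*—Linear classification, Truncated Newton, Matrix-vector complexity, Support vectors, Common directions.**

## I. Introduction

Given instances $x_i\in\mathbb R^n$ with labels $y_i=\pm1$, $i=1,\dots,l$, and a parameter $C>0$, a linear classifier is trained by solving

$$\min_w\ f(w)=\frac12w^Tw+C\sum_{i=1}^l\xi(y_iw^Tx_i).\tag{1}$$

We consider the losses of logistic regression and of l2-loss Support Vector Machines (SVM),

$$\xi_{\rm LR}(t)=\log(1+e^{-t}),\qquad \xi_{\rm L2}(t)=\max(0,1-t)^2.\tag{2}$$

Let $w^*$ be the minimizer, $f^*=f(w^*)$ and $X=[x_1,\dots,x_l]^T$. A *product* is a multiplication of a vector by $X$ or $X^T$.

Galli and Lin [1] study the Truncated Newton method with inner Conjugate Gradient steps (TNCG) for (1). They measure work by the number of CG steps, each of which takes two products. They prove fast local convergence, but their experiments show that many CG steps can be wasted in early iterations.

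This raises the question of how much of the early work is necessary. For $\xi_{\rm L2}$, instances with $y_ix_i^Tw^*>1$ affect neither $w^*$ nor the Newton equation at $w^*$, yet they can make the earlier equations arbitrarily ill-conditioned. Discarding them seems to require knowing the solution. We ask whether the total cost can nevertheless be bounded through the last Newton equation.

Our main contribution is a positive answer (Theorem 1). Up to logarithmic factors, the expected number of products is bounded by the leading eigenvalues of one matrix defined at $w^*$. For $\xi_{\rm L2}$ this matrix is, up to a factor of two, the loss part of the Hessian, so the other instances enter only through logarithms. For $\xi_{\rm LR}$ it is a larger matrix, which differs from the loss part of the Hessian mainly on misclassified instances.

Our second contribution consists of two lower bounds for $\xi_{\rm L2}$. TNCG can need $n$ steps under every truncation rule on a problem that the new method solves with $\operatorname{polylog}(n)$ products. Moreover, no algorithm improves the worst-case dependence on our spectral parameter by more than logarithmic factors.

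Section II discusses earlier work and Section III states the results. Section IV introduces the discounted losses on which the method rests. The method is described in Section V and analyzed in Section VI. Section VII concludes, and the remaining proofs are in the appendices.

## II. Related Works

TNCG for (1) goes back to [2], [3]. Its global linear rate in [1] uses bounds on all the Hessians. Accelerated gradient descent [4] needs about $\sqrt{1+C\|X\|_2^2}$ products, up to logarithms. Rates governed by the support vectors are known once these have been identified; see [5] for a recent account. Our bound includes the cost of reaching that stage.

Two results are closest to ours. Karmarkar, O'Carroll and Sidford [6] solve hard-margin SVM with $\|x_i\|\le1$ to additive accuracy $\epsilon$ in $\tilde O(\epsilon^{-2/3})$ products, which is near-optimal for deterministic methods. Their inner loop either makes progress or learns a direction of the matrix, under a Frobenius-norm budget. Our inner loop has a similar alternative, but its budget is a partial eigenvalue sum at the unknown solution.

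Jambulapati et al. [7] consider consistent linear systems in which a hidden subset of rows has a Gram matrix of condition number $\kappa$. They find a good reweighting with $\tilde O(\kappa^{1.5})$ products. Reweighting preserves the solution of a consistent system, whereas in (1) a change in the weight of a support vector generally moves $w^*$.

Several of our ingredients come from elsewhere.

- Storing directions together with their images under $X$ is the device of common-directions methods [8].
- Our outer loop is a form of linear coupling [9], with the scaling of ball-oracle acceleration [10].
- Removing instances along high powers of a matrix, with a trace as potential, comes from robust statistics [11], [12].
- Discounting each loss by accumulated squared changes is inspired by second-order corrections in online learning [13].
- Our inner stopping test uses only function decreases, like the quadratic rule of [14] recommended in [1].

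## III. Complexity from the Spectrum at the Solution

### A. The Upper Bound

Define the diagonal matrix $D^*$ by

$$D^*_{ii}=\begin{cases}1\text{ if }y_ix_i^Tw^*<1,\ \ 0\text{ otherwise},&\text{for }\xi_{\rm L2},\\[2pt] 1/(1+\exp(y_ix_i^Tw^*)),&\text{for }\xi_{\rm LR},\end{cases}$$

and let $G=CX^TD^*X$. For $\xi_{\rm L2}$, the matrix of the Newton equation at $w^*$ is $I+2G$, with instances of margin exactly one left out. For $\xi_{\rm LR}$, the Hessian has weights $D^*_{ii}(1-D^*_{ii})$. These are within a factor of two of $D^*_{ii}$ on correctly classified instances.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $G$, followed by zeros, and set

$$N_*=\min\{N\in\{1,2,\dots\}:\ \lambda_1+\cdots+\lambda_N\le N^3\}.\tag{3}$$

Throughout, $\Lambda$ is a known integer with

$$\Lambda\ge64,\qquad 2^\Lambda\ge\max\{n,\ C\|X\|_F^2\}.\tag{4}$$

As in [1], training stops on a relative gradient test. For a starting point $w_0$ it reads

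$$\|\nabla f(w)\|\le\epsilon\|\nabla f(w_0)\|.\tag{5}$$

**Theorem 1.** *Let $\xi$ be either loss in (2). There is a randomized algorithm that receives $C$, the labels, $\Lambda$, $w_0$ and $\epsilon\in(0,1)$, accesses $X$ only through products, and stops with probability one at a point satisfying (5). Its expected number of products is*

$$O\big(N_*\,\Lambda^{10}\,(\Lambda+\log(1/\epsilon))\big),$$

*with an absolute constant. The algorithm is given neither $D^*$ nor $N_*$.*

For comparison, the standard bound for CG on a single system with matrix $I+2G$ is $\min_k(k+\sqrt{1+2\lambda_{k+1}})$ steps, up to logarithms [15]. Table I lists what this bound and (3) give for several classes of spectra. In the first three classes, the bound for the entire training has the same order as the bound for that one system. With a few very large eigenvalues, the CG bound is smaller.

| Spectrum of $G$, with $\lambda\ge1$ | Bound on $N_*$ | CG on one system |
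|---|---|---|
| $\lambda_1\le\lambda$ | $\lambda^{1/2}$ | $\lambda^{1/2}$ |
| $\lambda_j\le\lambda j^{-a}$, fixed $a\in(0,1)$ | $\lambda^{1/(2+a)}$ | $\lambda^{1/(2+a)}$ |
| $\operatorname{tr}G\le\lambda$ | $\lambda^{1/3}$ | $\lambda^{1/3}$ |
| $\lambda_1\le\lambda$, rank $k\le\sqrt\lambda$ | $(k\lambda)^{1/3}$ | $k$ |

TABLE I: Orders of the two bounds, without constants and logarithms.

### B. Lower Bounds

Call a method *gradient-based* if it starts from $0$ and builds new vectors only by

- linear combinations and multiplications by diagonal matrices,
- evaluations of $\nabla f$ at vectors already built,
- multiplications of such vectors by generalized Hessians of $f$.

This includes TNCG with any truncation rule, line search or trust region, and with the preconditioners of [1]. It also includes accelerated gradient descent and L-BFGS.

**Theorem 2.** *For each $n\ge2$ there is an l2-loss problem with $l=2n$, $C=1/2$, $\|X\|_F^2\le33n^3$ and $\nabla^2f(w^*)=2I$, on which every gradient-based method needs at least $n$ gradient or Hessian-vector evaluations to satisfy (5) with $\epsilon=1/(10n)$.*

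Here $N_*=1$, so Theorem 1 gives $O(\log^{11}n)$ products. The next result applies to all algorithms.

**Theorem 3.** *Let $\nu$ be sufficiently large. Consider any randomized algorithm that accesses $X$ only through products and stops at a point satisfying (5) with $w_0=0$ and $\epsilon=1/(4\nu^2)$. It needs $\Omega(\nu)$ products in expectation on some l2-loss problem with $C=1/2$, $N_*\le\nu$, and $n,l,\|X\|_F$ polynomial in $\nu$.*

Both theorems are proved in Appendix D.

## IV. Discounted Losses

Theorem 2 shows that gradients and Hessian-vector products of $f$ do not suffice. We therefore give each instance a *price* $p\ge0$ that lowers its loss. Let $\sigma(t)=\xi(t)$ for $\xi_{\rm L2}$ and $\sigma(t)=1+\xi(t)$ for $\xi_{\rm LR}$. Define

$$h(t,p)=\xi(t)\,e^{-p/\sigma(t)},\qquad D(t,p)=h(t,p)/\sigma(t)\in[0,1],$$

with $h=D=0$ where $\xi(t)=0$. A prime on $h$ denotes differentiation in $t$.

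**Lemma 1.** *Let $p^+\ge p\ge0$, and write $h,h',D,\sigma$ for the values at $(t,p)$.*

*(a) The function $h(\cdot,p)$ is convex and continuously differentiable, $h$ is nonincreasing in $p$, and $0\le h\le\xi(t)$. With $t_i^*=y_ix_i^Tw^*$,*
$$h\ge\xi(t_i^*)+\xi'(t_i^*)(t-t_i^*)-D^*_{ii}\,p.$$

*(b) $h-h(t,p^+)\ge\frac12\min\{h,\ D(p^+-p)\}$.*

*(c) $\sqrt p\,|h'|\le3\Lambda^{3/2}(h+e^{-\Lambda}p)$.*

*(d) If $p^+-p\ge36\Lambda^3\Delta^2$, then $h(t+\Delta,p^+)\le2h+e^{-\Lambda}p^+$.*

*(e) If in addition $\xi(t)>0$ and $p\le\Lambda\sigma$, then*
$$h(t+\Delta,p^+)\le h+h'\Delta+88\Lambda^2D\Delta^2+e^{-\Lambda}p^+.$$

The proof is in Appendix A.

The method maintains a growing subspace $\mathcal V$, with orthogonal projector $P$. For a scale $\rho>0$, set

$$p_i=\rho^2\|Px_i\|^2,\qquad F(w)=\frac12w^Tw+C\sum_i h(y_iw^Tx_i,\,p_i).\tag{6}$$

The function $F$ is convex, satisfies $F\le f$, and can only decrease when $\mathcal V$ grows. Summing the inequality in Lemma 1(a) and using $\nabla f(w^*)=0$ gives

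$$F(w)\ \ge\ f^*+\frac12\|w-w^*\|^2-\rho^2\operatorname{tr}(PG).\tag{7}$$

This is the only place where $G$ enters the analysis. All instances are discounted, but the resulting error depends on $\operatorname{tr}(PG)$, which is at most the sum of the $\dim\mathcal V$ largest eigenvalues of $G$.

We also record three consequences of (4). The gradient of $f$ is $2^{\Lambda+2}$-Lipschitz, and

$$f(w)-f^*\le2^{\Lambda+1}\|w-w^*\|^2,\qquad Ce^{-\Lambda}\sum_ip_i\le\rho^2.\tag{8}$$

## V. The Method

One *stage* receives a bound $R$ on the distance to $w^*$ and tries to halve it. It uses an integer $N$ and two lengths,

$$2^{16}\Lambda^5\le N\le4^\Lambda,\qquad\delta=R/N^{3/2},\qquad\rho=2^{10}\Lambda^{5/2}\delta.\tag{9}$$

These choices imply

$$\rho^2\le R^2/(2^{10}N).\tag{10}$$

We store an orthonormal basis $Q$ of $\mathcal V$ together with $XQ$, at the cost of one product per direction. Once $Xz$ is known, the prices and the restriction of $F$ to $z+\mathcal V$ are available without further products.

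### A. Filtering the Instances

The first routine looks for directions of large curvature orthogonal to $\mathcal V$. It sets aside the instances whose margins change quickly along them. We write $h_i,h_i',D_i,\sigma_i$ for the values at $(y_iw^Tx_i,p_i)$.

**Algorithm 1: Filter at a point $w$**

1. Let $U=\{i:\ \xi(y_iw^Tx_i)>0,\ p_i\le\Lambda\sigma_i\}$.
2. Repeat $24\Lambda^2$ times:
   - Let $B=C\sum_{i\in U}D_i(I-P)x_ix_i^T(I-P)$.
   - Draw $\zeta\sim\mathcal N(0,I)$. If $B^\Lambda\zeta\ne0$, let $u=B^\Lambda\zeta/\|B^\Lambda\zeta\|$ and remove from $U$ every $i$ with $\rho^2(x_i^Tu)^2\ge\sigma_i$.
3. Return the vectors $u$, called *probes*, and $\hat g=w+C\sum_{i\in U}h_i'y_ix_i$.

The matrix $B$ is never formed. Multiplying by it takes two products, as in a CG step, so a call takes $O(\Lambda^3)$ products.

**Lemma 2.** *Fix $\theta\ge1$ before the call. Call a probe $u$ heavy if $u^TB^+u>\theta$, where $B^+$ is the matrix $B$ after the removals caused by $u$. With probability at least $1-e^{-\Lambda^2/2}$, either some probe is heavy or the matrix $B$ of the final set $U$ satisfies $\|B\|\le3\theta$.*

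The proof is in Appendix B.

### B. Inner Iterations and Their Truncation

The inner loop tries to bring $F$ close to a level $\phi$ near a center $z$. It is truncated when one iteration fails to remove a fixed fraction of the excess over $\phi$.

**Algorithm 2: Inner loop with input $z,\phi,S_{\min}$**

For $j=1,\dots,80\Lambda$:

1. Let $\mathcal B_j=\{w\in z+\mathcal V:\|w-z\|\le j\delta\}$. Find $w^j\in\mathcal B_j$ with
$$\max_{w\in\mathcal B_j}\nabla F(w^j)^T(w^j-w)\le\rho^2,\tag{11}$$
and set $S_j=F(w^j)-\phi$.
2. If $S_j\le S_{\min}$, return the *point* $w^j$.
3. If $j>1$ and $S_j>\frac{31}{32}S_{j-1}$, return the *direction* $\hat g^{j-1}$.
4. Run Algorithm 1 at $w^j$ to obtain $\hat g^j$. Add $\hat g^j$ and the probes to $\mathcal V$, and update the prices by (6).

Step 1 approximately minimizes a smooth convex function on a ball in $\dim\mathcal V$ variables. Any convergent method reaches (11) in finitely many steps, without products.

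We say that the filter call in iteration $j$ *fails* if the conclusion of Lemma 2 is false for $\theta=S_j/(8\rho^2)$. The next lemma is the key step. It shows that a truncated inner loop yields a hyperplane separating $z$ from the entire level set, by a distance greater than $\delta$.

**Lemma 3.** *Let $S_{\min}\ge32\rho^2$. Suppose that no filter call fails and that Algorithm 2 returns a direction $\hat g$. Then*

$$\hat g^T(z-\bar z)>\delta\|\hat g\|$$

*for every $\bar z\in\mathbb R^n$ that satisfied $F(\bar z)\le\phi$ when Algorithm 2 was called.*

The proof is in Appendix C.

### C. Outer Iterations

Returned points improve the main iterate $w$. Returned directions move an auxiliary iterate $v$ toward $w^*$.

**Algorithm 3: One stage with input $w_0,R,N$**

1. Set $\mathcal V=\{0\}$ and $w=w_0$.
2. For $\Psi=2^\Lambda R^2,\ 2^{\Lambda-1}R^2,\ \dots,\ R^2/16$, set $v=w_0$ and repeat $3N$ times:
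   - Run Algorithm 2 with $z=w+(v-w)/N$, $\ \phi=F(w)-\Psi/N$ and $S_{\min}=\Psi/(2N)$.
   - If it returns a point, replace $w$ by that point.
   - If it returns a direction $\hat g\ne0$, set $v\leftarrow v-N\delta\,\hat g/\|\hat g\|$.
3. Return $w$.

The subspace $\mathcal V$ is kept throughout the stage. By (10), every call has $S_{\min}\ge R^2/(32N)\ge32\rho^2$. A stage makes at most $(\Lambda+5)\cdot3N\cdot80\Lambda$ filter calls, so it takes $O(\Lambda^5N)$ products.

## VI. Global Convergence

**Lemma 4.** *Assume (9), $N\ge2^{16}\Lambda^5N_*$ and $\|w_0-w^*\|\le R$. If no filter call fails, Algorithm 3 returns $w$ with $\|w-w^*\|\le R/2$.*

*Proof.* During the stage,
$$\dim\mathcal V\le(\Lambda+5)\cdot3N\cdot80\Lambda\cdot(24\Lambda^2+1)\le k:=2^{13}\Lambda^4N.$$
Since $k\ge N_*$ and the eigenvalues are nonincreasing, (3) gives $\operatorname{tr}(PG)\le\lambda_1+\cdots+\lambda_k\le kN_*^2$. Hence
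$$\rho^2\operatorname{tr}(PG)\le2^{33}\Lambda^9R^2(N_*/N)^2\le R^2/16.$$
By (7), at all times
$$\tfrac12\|w-w^*\|^2\le F(w)-f^*+R^2/16.\tag{12}$$

The gap $F(w)-f^*$ never increases, and by (8) it starts at no more than $2^{\Lambda+1}R^2$. We claim that if it is at most $2\Psi$ before the $3N$ iterations with parameter $\Psi$, then it is at most $\Psi$ afterwards. Given the claim, the final gap is at most $R^2/16$, and (12) proves the lemma.

Suppose instead that the gap stays above $\Psi$ through these iterations. Consider one of them, and assume inductively that $\|v-w^*\|\le R$.

We first show that Algorithm 2 returns something. We have $R^2\le16\Psi$, and (12) gives $\|w-w^*\|^2\le6\Psi$. Thus $\|z-w^*\|^2\le16\Psi$. Since $\phi\ge f^*$, (8) and (11) give
$$S_1\le f(z)-f^*+\rho^2\le2^{\Lambda+6}\Psi.$$
If neither return occurred, we would have
$$S_{80\Lambda}\le(31/32)^{80\Lambda-1}S_1\le2^{-2\Lambda-1}\Psi\le S_{\min},$$
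which triggers the return in step 2.

A returned point lowers the gap by at least $\Psi/(2N)$. This can happen fewer than $2N$ times.

If a direction is returned, let $\bar z=w+(w^*-w)/N$. At the time of the call, convexity and $F(w^*)\le f^*$ give
$$F(\bar z)\le F(w)-(F(w)-f^*)/N\le\phi.$$
Since $z-\bar z=(v-w^*)/N$, Lemma 3 yields $\hat g^T(v-w^*)>N\delta\|\hat g\|$. So $\hat g\neq0$, and the update lowers $\|v-w^*\|^2$ by at least $(N\delta)^2=R^2/N$. This preserves the inductive assumption and can happen at most $N$ times.

The two cases account for fewer than $3N$ iterations, a contradiction. ∎

*Proof of Theorem 1.* A *trial* with parameter $N$ starts from the current point $w$ and sets $R=\|\nabla f(w)\|$. Strong convexity gives $R\ge\|w-w^*\|$. The trial runs $2\Lambda+2$ consecutive stages, halving $R$ after each. Its result is accepted if the gradient norm has been multiplied by at most $2^{-\Lambda}$, and is discarded otherwise. A trial takes $O(\Lambda^6N)$ products.

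A trial makes at most $2^{3\Lambda}$ filter calls. By Lemma 2, the probability that any of them fails is at most $2^{3\Lambda}e^{-\Lambda^2/2}\le2^{-\Lambda}$. If none fails and $N\ge2^{16}\Lambda^5N_*$, Lemma 4 and the Lipschitz bound on $\nabla f$ show that the trial is accepted.

Try $N=2^{16+i}\Lambda^5$ for $i=0,1,\dots,\Lambda$, repeating this cycle until a trial is accepted. All these values satisfy (9). As $\operatorname{tr}G\le2^\Lambda$, some $i\le\Lambda$ has $N_*\le2^i<2N_*$.

The trials up to this $i$ take $O(\Lambda^{11}N_*)$ products. The rest of the cycle takes $O(\Lambda^{11}2^\Lambda)$ products and is reached with probability at most $2^{-\Lambda}$. Each cycle succeeds with probability at least $1/2$. Therefore one acceptance costs $O(\Lambda^{11}N_*)$ products in expectation.

Restart from $i=0$ after each acceptance. Then (5) holds after at most $\lceil\log_2(1/\epsilon)/\Lambda\rceil$ acceptances. ∎

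## VII. Conclusions

Up to logarithmic factors, the number of products needed to train a linear classifier is bounded by the leading spectrum of one matrix at the solution. For l2-loss SVM, instances that are not support vectors contribute only logarithmic factors, whatever their number and size. A better truncation rule alone cannot give TNCG this property.

The result concerns products in exact arithmetic. A stage stores $O(\Lambda^4N)$ directions with their images, the subproblems have their own arithmetic cost, and the constants are far too large for practical use. Two questions remain open: whether the gap in the last row of Table I can be closed, and whether $G$ can be replaced by the loss part of the Hessian for logistic regression.

## Appendix A: Proof of Lemma 1

Where $\xi>0$, both losses are smooth and satisfy
$$|\xi'|\le2\xi/\sqrt\sigma,\qquad0\le\xi''\le2\xi/\sigma.$$
For $\xi_{\rm L2}$ the upper bounds are equalities. For $\xi_{\rm LR}$ they follow from $\xi''\le|\xi'|=1-e^{-\xi}\le2\xi/(1+\xi)$ and $\sigma\ge1$. In particular, $\sqrt\sigma$ is 1-Lipschitz.

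Write $\sigma=\xi+\sigma_0$ with $\sigma_0\in\{0,1\}$, and let $r=p/\sigma$. Then $h=H(\xi(t))$ with $H(s)=se^{-p/(s+\sigma_0)}$. At $s=\xi$,
$$H'=e^{-r}(1+r\xi/\sigma)\in[0,1],\qquad H''=e^{-r}(2r\sigma_0+r^2\xi)/\sigma^2\ge0.$$
Hence $h$ is convex in $t$. The bound $|h'|\le|\xi'|$ gives continuous differentiability where $\xi_{\rm L2}$ vanishes. Where $\xi>0$, the chain rule gives
$$|h'|\le2(1+r)h/\sqrt\sigma,\qquad h''\le5(1+r)^2h/\sigma.\tag{13}$$

(a) Only the last inequality remains. For $\xi_{\rm L2}$, use $h\ge\xi(t)-p$ and convexity of $\xi$ when $t_i^*<1$, and use $h\ge0$ otherwise.

For $\xi_{\rm LR}$, we have $1-e^{-\xi}\ge\xi/(1+\xi)$, so $(\log\xi)'\le-1/\sigma(t)$ on $[t,\infty)$. Thus $h(t,p)\ge\xi(t+p)$. Now apply convexity of $\xi$ at $t_i^*$, where $\xi'(t_i^*)=-D^*_{ii}$.

(b) Apply $1-e^{-s}\ge\frac12\min\{1,s\}$ with $s=(p^+-p)/\sigma$.

(c) By (13), $\sqrt p\,|h'|\le2(1+r)\sqrt r\,h$. If $r\le\Lambda$, this is at most $3\Lambda^{3/2}h$. If $r>\Lambda$, then $h\le pe^{-r}/r$, so it is at most $3\sqrt r\,e^{-r}p\le3\sqrt\Lambda\,e^{-\Lambda}p$.

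(d) Let $h^+=h(t+\Delta,p^+)$. We have $|\Delta|\le\sqrt{p^+}/(6\Lambda^{3/2})$. Convexity and (c) give
$$h^+\le h(t,p^+)+|h'(t+\Delta,p^+)|\,|\Delta|\le h+\tfrac12(h^++e^{-\Lambda}p^+),$$
which rearranges to (d).

(e) If $|\Delta|\ge\sqrt\sigma/(8\Lambda)$, then $h=D\sigma\le64\Lambda^2D\Delta^2$. Also, by (13), $|h'\Delta|\le3\Lambda D\sqrt\sigma|\Delta|\le24\Lambda^2D\Delta^2$. So (e) follows from (d).

Otherwise, consider any point between $t$ and $t+\Delta$, at price $p$, and mark its values with a tilde. Then $\sqrt{\tilde\sigma}\ge0.9\sqrt\sigma$, and hence $(1+\tilde r)/\sqrt{\tilde\sigma}\le2\Lambda/\sqrt\sigma$. By (13), $|(\log h)'|\le4\Lambda/\sqrt\sigma$ on this segment. It follows that $\tilde h\le2h$ and $\tilde h''\le40\Lambda^2D$. Taylor's formula gives
$$h^+\le h(t+\Delta,p)\le h+h'\Delta+20\Lambda^2D\Delta^2.\qquad∎$$

## Appendix B: Proof of Lemma 2

Write $B=\sum_{i\in U}b_ib_i^T$ with $b_i=\sqrt{CD_i}\,(I-P)x_i$. Define the potential $M=\operatorname{tr}B^{2\Lambda+1}$ until a heavy probe occurs, and $M=0$ from then on.

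Consider a round before any heavy probe, conditionally on the past. Let $a=B^\Lambda\zeta$ and
$$\mu_i=\mathbb E(b_i^Ta)^2=b_i^TB^{2\Lambda}b_i,\qquad W=\sum_{i\in U:\,\mu_i>0}(b_i^Ta)^4/\mu_i.$$
Then $\sum_{i\in U}\mu_i=M$ and $\mathbb EW=3M$. For every $T\subseteq U$, even one depending on $a$, Cauchy–Schwarz gives
$$\sum_{i\in T}(b_i^Ta)^2\le\Big(W\sum_{i\in T}\mu_i\Big)^{1/2}.\tag{14}$$

Let $e$ be a unit eigenvector of $B^+$ with eigenvalue $\beta$. Since $0\preceq B^+\preceq B$, Jensen's inequality gives $e^TB^{2\Lambda}e\ge(e^TBe)^{2\Lambda}\ge\beta^{2\Lambda}$. Therefore
$$\operatorname{tr}(B^+)^{2\Lambda+1}\le\operatorname{tr}(B^+B^{2\Lambda})=M-\sum_{i\text{ removed}}\mu_i.$$

Let $Z\ge0$ be the decrease of the potential in this round. We claim that
$$a^TBa-\theta\|a\|^2\le\sqrt{WZ}.$$
If the probe is not heavy, apply (14) to the removed set. If it is heavy, then $Z=M$, and we apply (14) to $U$. The case $a=0$ is trivial. Taking expectations and using Cauchy–Schwarz again,
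$$M-\theta\operatorname{tr}B^{2\Lambda}\le\sqrt{3M\,\mathbb EZ}.$$

Let $M_0=n(2\theta)^{2\Lambda+1}$. If $M>M_0$, Hölder's inequality gives
$$\operatorname{tr}B^{2\Lambda}\le M(n/M)^{1/(2\Lambda+1)}\le M/(2\theta),$$
and so $\mathbb EZ\ge M/12$.

The potential never increases, so each round multiplies the expectation of $M\,\mathbf 1\{M>M_0\}$ by at most $11/12$. Initially $\operatorname{tr}B\le2^\Lambda$, and $M_0\ge1$. By Markov's inequality, the final potential exceeds $M_0$ with probability at most
$$2^{\Lambda(2\Lambda+1)}e^{-2\Lambda^2}\le e^{-\Lambda^2/2}.$$
Otherwise, either a heavy probe occurred or $\|B\|\le2\theta\,n^{1/(2\Lambda+1)}\le3\theta$. ∎

## Appendix C: Proof of Lemma 3

Suppose $\hat g=\hat g^j$ is returned in iteration $j+1$. Let $F,P,p_i$ refer to $\mathcal V$ before its enlargement in iteration $j$, and let $F^+,p_i^+$ refer to the enlarged space $\mathcal V^+$. Let $U$ and $B$ be the final set and matrix of that filter call. Put
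$$w=w^j,\qquad g=\nabla F(w),\qquad\gamma=S_j/16\ge2\rho^2.$$
For every unit $u\in\mathcal V^+$ orthogonal to $\mathcal V$,
$$p_i^+-p_i\ge\rho^2(x_i^Tu)^2.\tag{15}$$
The truncation test gives $F^+(w^{j+1})>F(w)-\gamma/2$. With (11) and convexity, this implies
$$F^+(w')>F(w)-\gamma\qquad\text{for all }w'\in\mathcal B_{j+1}.\tag{16}$$

*Step 1: the instances outside $U$ carry little loss.* Take $w'=w$ in (16). Lemma 1(b) gives
$$C\sum_i\min\{h_i,\ D_i(p_i^+-p_i)\}\le2\gamma.\tag{17}$$
If $i$ was removed by a probe, then $p_i^+-p_i\ge\sigma_i$ by (15), so its term in (17) is $h_i$. If $i$ was excluded from $U$ at the start, then $h_i\le e^{-\Lambda}p_i$. Using (8),
$$E:=C\sum_{i\notin U}h_i\le2\gamma+\rho^2\le3\gamma.$$

*Step 2: the instances in $U$ have little curvature orthogonal to $\mathcal V$.* An instance that survives a probe $u$ has $\rho^2(x_i^Tu)^2<\sigma_i$. By (15), its term in (17) is at least $D_i\rho^2(x_i^Tu)^2$. Thus no probe is heavy for $\theta=2\gamma/\rho^2=S_j/(8\rho^2)$. The call did not fail, so $\|B\|\le6\gamma/\rho^2$.

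*Step 3: the part of $\hat g$ orthogonal to $\mathcal V$ is small.* We show that
$$\delta\|(I-P)\hat g\|\le6\gamma.\tag{18}$$
Assume $(I-P)\hat g\ne0$, and let $q$ be its normalization. Then $q\in\mathcal V^+$ and $w'=w-\delta q\in\mathcal B_{j+1}$. The margins change by $\Delta_i=-\delta y_ix_i^Tq$. By (9) and (15), $p_i^+-p_i\ge36\Lambda^3\Delta_i^2$.

Apply Lemma 1(e) for $i\in U$ and Lemma 1(d) for $i\notin U$. With (8), we obtain
$$\begin{aligned}F^+(w')&\le F(w)-\delta\,\hat g^Tq+E+88\Lambda^2\delta^2\,q^TBq+\tfrac12\delta^2+\rho^2\\&\le F(w)-\delta\|(I-P)\hat g\|+5\gamma.\end{aligned}$$
The last line uses $E\le3\gamma$, $\ 528\Lambda^2\delta^2\le\rho^2$ and $\delta^2\le\rho^2\le\gamma/2$. Comparison with (16) proves (18).

*Step 4: filtering changes the gradient little within $\mathcal V$.* Let $d=g-\hat g=C\sum_{i\notin U}h_i'y_ix_i$. Since $\|Px_i\|=\sqrt{p_i}/\rho$, Lemma 1(c) and (8) give
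$$\|Pd\|\le3\Lambda^{3/2}(E+\rho^2)/\rho\le12\Lambda^{3/2}\gamma/\rho.$$
By (9), $80\Lambda\delta\|Pd\|\le\gamma$. The vector $z-w$ lies in $\mathcal V$ and has norm at most $80\Lambda\delta$. Together with (18), this yields
$$|d^T(z-w)|\le\gamma,\qquad\delta\|\hat g\|\le\delta\|Pg\|+7\gamma.\tag{19}$$

*Step 5: separation.* The affine function
$$\ell(s)=F(w)-E+\hat g^T(s-w)$$
is the tangent at $w$ of the convex function obtained from $F$ by deleting the instances outside $U$. The deleted terms are nonnegative, so $\ell\le F$ on $\mathbb R^n$.

Condition (11) reads $g^T(w-z)+j\delta\|Pg\|\le\rho^2$, so $g^T(z-w)\ge\delta\|Pg\|-\gamma$. Using (19),
$$\ell(z)-\phi=S_j-E+g^T(z-w)-d^T(z-w)\ge\delta\|Pg\|+11\gamma>\delta\|\hat g\|.$$
Finally, $F$ has not increased since Algorithm 2 was called, so $\ell(\bar z)\le F(\bar z)\le\phi$. Subtracting gives $\hat g^T(z-\bar z)>\delta\|\hat g\|$. ∎

## Appendix D: Proofs of Theorems 2 and 3

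In both proofs $C=1/2$. We specify the vectors $y_ix_i$, which determine $f$.

*Proof of Theorem 2.* We use a chain in the style of [4], built from instances that are inactive at the solution. Let $e_1,\dots,e_n$ be the unit vectors and $e_{n+1}=0$. Take the $2n$ instances
$$e_i,\qquad c_i=4(n-i+1)e_i-(4(n-i)+1)e_{i+1},\qquad i=1,\dots,n.$$
Then $\|X\|_F^2\le33n^3$. At $w=(\frac12,\dots,\frac12)$ every $c_i$ has margin at least $3/2$, and $\nabla f(w)=w-\frac12\sum_ie_i=0$. So this point is $w^*$, and $\nabla^2f(w^*)=2I$.

The instances sum to $(4n+1)e_1$. Hence, with $x$ ranging over all instances,
$$\nabla f(w)=w-(4n+1)e_1+\sum_x\min\{1,x^Tw\}\,x.$$
If $w\in\operatorname{span}(e_1,\dots,e_k)$, only instances with index $i\le k$ contribute to the last sum. Thus $\nabla f(w)\in\operatorname{span}(e_1,\dots,e_{k+1})$. All generalized Hessians are tridiagonal, and diagonal matrices preserve these spans.

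After fewer than $n$ evaluations, every vector built therefore has last coordinate zero. For such a vector,
$$\|\nabla f(w)\|\ge\|w-w^*\|\ge\tfrac12>\frac{4n+1}{10n}=\epsilon\|\nabla f(0)\|.\qquad∎$$

*Proof of Theorem 3.* We use [16, Theorem 2.8], with both of its free parameters equal to $1/2$. It states the following for $n$ at least a sufficiently large constant times $\kappa^{13}$. No algorithm using fewer than $\frac18\kappa\log n$ products returns, with probability at least $5/6$, a vector $s$ with $\|As-b\|\le\|b\|/n$, for all $b$ and all symmetric $n\times n$ matrices $A$ of condition number at most $\kappa$.

Take $\kappa=\nu/4$ and the least admissible $n$. With probability $0.99$, $O(\log n)$ power iterations estimate $\|A\|$ within a factor of two. After rescaling, we may then assume that the singular values of $A$ lie in $[2,\nu]$ and that $\|b\|=1$.

For each row $a_i$ of $A$, choose $\alpha_i,\beta_i\in[0,1]$ with $\alpha_i^2+\beta_i^2=1$ and $\alpha_i-\beta_i=b_i$. Take the instances $\alpha_ia_i$ and $-\beta_ia_i$. A product with $X$ or $X^T$ costs one product with $A$. Whenever $\|Aw\|_\infty<1$,
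$$f(w)=\tfrac12\|w\|^2+\tfrac12\|Aw\|^2-b^TAw+n.$$
The minimizer $(I+A^2)^{-1}Ab$ of this quadratic lies in that region, so it is $w^*$. Consequently $G=A^2/2$, $\ N_*\le\nu$, and
$$\|Aw^*-b\|=\|(I+A^2)^{-1}b\|\le1/5.$$

A point satisfying (5) has $\|w-w^*\|\le\epsilon\|Ab\|\le1/(4\nu)$, and hence $\|Aw-b\|<1/2$. Repeating the construction on the normalized residual, $\lceil\log_2n\rceil$ training runs reach relative residual $1/n$.

Suppose each run takes at most $T$ products in expectation. The linear system is then solved with $O((T+1)\log n)$ products in expectation. Stopping at twelve times this bound leaves success probability at least $0.99\cdot11/12>5/6$. The cited theorem forces $T=\Omega(\nu)$. ∎

## References

[1] L. Galli and C.-J. Lin, "A study on truncated Newton methods for linear classification," *IEEE Transactions on Neural Networks and Learning Systems*, vol. 33, 2022.

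[2] S. S. Keerthi and D. DeCoste, "A modified finite Newton method for fast solution of large scale linear SVMs," *Journal of Machine Learning Research*, vol. 6, 2005.

[3] C.-J. Lin, R. C. Weng, and S. S. Keerthi, "Trust region Newton method for large-scale logistic regression," *Journal of Machine Learning Research*, vol. 9, 2008.

[4] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[5] F. Chaudhry, A. Monod, and K. Yano, "Trajectory-restricted optimization conditions and geometry-aware linear convergence," arXiv:2604.17067, 2026.

[6] I. Karmarkar, L. O'Carroll, and A. Sidford, "Solving matrix games with near-optimal matvec complexity," arXiv:2601.02347, 2026.

[7] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian, "Structured semidefinite programming for recovering structured preconditioners," arXiv:2310.18265, 2023.

[8] P.-W. Wang, C.-P. Lee, and C.-J. Lin, "The common-directions method for regularized empirical risk minimization," *Journal of Machine Learning Research*, vol. 20, 2019.

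[9] Z. Allen-Zhu and L. Orecchia, "Linear coupling: An ultimate unification of gradient and mirror descent," in *Proceedings of ITCS*, 2017.

[10] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, "Acceleration with a ball optimization oracle," in *Advances in Neural Information Processing Systems*, 2020.

[11] Y. Dong, S. B. Hopkins, and J. Li, "Quantum entropy scoring for fast robust mean estimation and improved outlier detection," in *Advances in Neural Information Processing Systems*, 2019.

[12] I. Diakonikolas, D. M. Kane, D. Kongsgaard, J. Li, and K. Tian, "Clustering mixture models in almost-linear time via list-decodable mean estimation," in *Proceedings of STOC*, 2022.

[13] W. M. Koolen and T. van Erven, "Second-order quantile methods for experts and combinatorial games," in *Proceedings of COLT*, 2015.

[14] S. G. Nash and A. Sofer, "Assessing a search direction within a truncated-Newton method," *Operations Research Letters*, vol. 9, 1990.

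[15] O. Axelsson and G. Lindskog, "On the rate of convergence of the preconditioned conjugate gradient method," *Numerische Mathematik*, vol. 48, 1986.

[16] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.
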